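# A STAIRCASE LAW FOR THE MEMORY OF RECURSIVE BAYESIAN ESTIMATION IN REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

Keywords: Parameter estimation, recursive algorithms, limited memory, Fisher information, relative entropy.

## Abstract

A recursive estimator stores a summary in place of the data, so its posterior distribution departs from the ideal one. The paper finds how large the summary must be to keep the mean relative entropy between the two below a given level at all large sample sizes $k$. Smooth, identifiable models with $d$ parameters in a compact convex set are considered, for independent or uniformly ergodic Markov data. The updating rule is arbitrary and may depend on time. The answer is a staircase determined by $d$ alone. For $r=1,\dots,d$, every level strictly between $\frac d2\log\frac dr$ and $\frac d2\log\frac d{r-1}$ costs $\frac{d+r}{2}\log_2k+O(1)$ bits. For memory exponents below the first step the loss is unbounded, and its least growth is found to leading order.

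## 1 Introduction

Outside exponential families, a posterior distribution usually cannot be updated through a statistic of small dimension. Every practical recursion discards something at each step, and what has been discarded cannot be recovered.

Kulhavý [1, 2] proposed to control this loss before estimation starts. In [1], independent data are compressed into sample averages and the model is replaced by a less discriminating exponential family. The reported uncertainty then reflects the limits of the implementation. This leaves open whether other recursions can do better than sample averages, how much added uncertainty is unavoidable, and what happens for dependent data.

Several neighbouring problems have been solved. If the whole sample is at hand, $\frac d2\log_2k+O(1)$ bits give an approximately sufficient statistic (Hayashi and Tan [3], building on Rissanen [4]). For time-invariant machines, the error in estimating a probability is at best inversely proportional to the number of states [5, 6]. Machines that know the time are much stronger. Braverman, Garg, Woodruff and Zamir [7, 8] showed that they still need a power of $k$ states to detect a bias $k^{-1/2}$ in a coin.

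The closest work is that of Wu, Wang and Deng [9] on the mean of a Gaussian vector. Counters can run side by side, which costs states, or in turn, which discards data. They balance these costs and bound other encodings by following the conditional score. Both their time sharing and the conditional score are used below.

The question behind [1, 2] is how close a recursive estimator of given memory can stay to the ideal posterior in a general model. The paper answers it for regular models of independent or Markov data (Theorems 3 and 4). Holding the current estimate takes $\frac d2\log_2k$ bits. Each further $\frac12\log_2k$ bits buy a fraction $1/d$ of the Fisher information, and an incomplete portion buys nothing. The steps are located to within a bounded number of bits. To our knowledge, this exact law is new even for independent data. Its source is an inequality (Theorem 1) by which every recursive statistic behaves like an integer number of sample averages.

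## 2 Bayesian Estimation

Consider data $\mathbf X=(X_1,\dots,X_k)$ in a standard Borel space $\mathcal X$. They form a Markov chain with a known initial point $X_0$ and transition density $s_\theta(y|x)$ with respect to a $\sigma$-finite measure. Independent data are a special case. The parameter lies in a compact convex set $\mathcal T\subset\mathbb R^d$ with nonempty interior. Its prior density $p$ is continuous and positive on $\mathcal T$, and $P_{\mathbf X}$ denotes the posterior distribution of $\Theta$.

The model is called *regular* if it satisfies the following two conditions, which are assumed throughout.

**(A1)** For $\theta$ in a neighbourhood of $\mathcal T$, the function $\ell_\theta(x,y)=\log s_\theta(y|x)$ is twice continuously differentiable in $\theta$, and
$$0<\underline s(y)\le s_\theta(y|x)\le\bar s(y),\qquad |\nabla\ell_\theta|+\|\nabla^2\ell_\theta\|\le B(y),\qquad \int(1+B^4)\,\bar s\,dy<\infty .$$

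**(A2)** Different $\theta\in\mathcal T$ give different stationary laws of the pair $(X_{i-1},X_i)$. The Fisher information matrix $G(\theta)$, i.e., the stationary covariance of $\nabla\ell_\theta$, is positive definite on $\mathcal T$.

Logarithms are natural unless marked, a prime denotes transposition, and $|v|_\theta^2=v'G(\theta)v$. The letters $c,C$ stand for positive constants independent of $k$ and $\theta$.

For a function $f(x,y)$, write $f_i=f(X_{i-1},X_i)$ and let $\hat f(\theta)$ be its stationary mean. Let $\|f\|$ be its norm in $L^2(\bar s(x)\bar s(y)\,dx\,dy)$. For the stationary chain, put
$$\langle f,g\rangle_\theta=\lim_{m\to\infty}\frac1m\,\mathrm{Cov}_\theta\Bigl(\sum_{i\le m}f_i,\sum_{i\le m}g_i\Bigr).$$
We first collect some standard facts.

**Lemma 1:** The following hold uniformly in $\theta\in\mathcal T$ and in the initial point.

(i) The sum of $m$ successive scores $\nabla\ell_\theta$ has mean zero, covariance $mG(\theta)+O(1)$ and fourth moment $O(m^2)$. The relative entropy between the laws of $\mathbf X$ under $\theta_1$ and $\theta_2$ is at most $Ck|\theta_1-\theta_2|^2$.

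(ii) For bounded $f$, the sum $\Sigma_m=\sum_{i\le m}(f_i-\hat f(\theta))$ has mean $O(1)$ and second moment $m\langle f,f\rangle_\theta+O(\sqrt m)$. Moreover,
$$\Pr\nolimits_\theta\Bigl(\max_{j\le m}|\Sigma_j|\ge u\Bigr)\le Ce^{-cu^2/m}.$$

(iii) For every $f$ of finite norm, $\langle f,f\rangle_\theta\le C\|f\|^2$. For bounded $f$, the mean $\hat f$ has the continuous gradient $\langle f,\nabla\ell_\theta\rangle_\theta$. The matrix $G$ is continuous.

*Proof:* The lower bound in (A1) is Doeblin's condition, so the chain approaches stationarity at a uniform geometric rate [10, Chapter 16]. The scores are martingale differences with bounded conditional fourth moments. Thus (i) follows from Burkholder's inequality and Taylor's formula.

The function $v(x)=\sum_{i\ge1}(\mathrm E[f_i|X_0=x]-\hat f)$ is bounded, and $\Sigma_m+v(X_m)-v(X_0)$ is a martingale with bounded increments. This gives (ii), the last part by Azuma's maximal inequality.

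Under Doeblin's condition, maximal correlations decay geometrically [11], which gives the bound in (iii). Next, $\nabla\mathrm E_\theta f_m=\sum_{i\le m}\mathrm E_\theta[f_m(\nabla\ell_\theta)_i]$. The terms decay geometrically in $m-i$, so the sum converges uniformly to $\langle f,\nabla\ell_\theta\rangle_\theta$. Continuity follows by dominated convergence. ∎

## 3 Recursive Data Compression

A *recursive statistic* is a sequence
$$Z_k=F_k(Z_{k-1},X_{k-1},X_k,\omega_k)\in\{1,\dots,N_k\},\tag{1}$$
where $Z_0$ is fixed and $N_k$ is nondecreasing. The maps $F_k$ are arbitrary measurable functions. The random variables $\omega_k$ are independent of each other, of the data and of $\Theta$. The statistic is *deterministic* if they are not used. Its memory is $\log_2N_k$ bits. The clock, the current data pair and the evaluation of $F_k$ are not charged.

A *recursive estimator* reports, at every time $k$, a distribution $\hat P_k$ with a density $\hat p_k$ determined by $k$ and $Z_k$. Its *loss* is
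$$\Delta_k=\mathrm E\,D(P_{\mathbf X}\|\hat P_k),$$
where $D$ is relative entropy and the expectation includes the prior. Let $H$ denote differential entropy. Since $\Theta$ and $Z_k$ are independent given $\mathbf X$,
$$\Delta_k=\mathrm E[-\log\hat p_k(\Theta)]-H(\Theta|\mathbf X)\ \ge\ H(\Theta|Z_k)-H(\Theta|\mathbf X).\tag{2}$$
Equality holds when $\hat P_k$ is the conditional distribution of $\Theta$ given $Z_k$. This is the ideal solution for compressed data considered in [1].

## 4 Information in a Recursive Statistic

Let $q_{k,\theta}(z)=\Pr_\theta(Z_k=z)$, and let $J_k(\theta)$ be the Fisher information matrix of this family. The number $\mathrm{tr}(G^{-1}J_k)/k$ measures how many of the $d$ directions of information survive compression.

The idea of the following bound is to couple the statistic with an auxiliary Gaussian vector $W$. Given a likely state, $W$ must be widely spread in many directions. In those directions the coupling can be changed so that the conditional mean of $W$ absorbs the new score. Since $W$ is small compared with $\sqrt k$, only the other directions can accumulate information. The quantity followed in the proof is a barycentric transport cost in the sense of [12].

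**Theorem 1:** For a regular model there is a constant $C$ such that, for every recursive statistic, every $\theta\in\mathcal T$ and all integers $0\le r<d$ and $1\le m\le\sqrt k$,
$$\frac1k\,\mathrm{tr}\bigl(G^{-1}(\theta)J_k(\theta)\bigr)\le r+\frac Cm+\frac{Cm}k\sum_t\sum_z\min\Bigl\{q_{t,\theta}(z),\Bigl(\frac{m^2}{\sqrt k}\Bigr)^{r+1}\Bigr\}.\tag{3}$$
Here $t$ runs over the positive multiples of $m$ below $k$.

*Proof:* Fix $\theta$. Put $Y_t=(Z_t,X_t)$ and
$$U_t=\mathrm E\Bigl[G^{-1/2}\sum_{i\le t}(\nabla\ell_\theta)_i\Bigm|Y_t\Bigr].$$
The score of $Z_k$ is the conditional mean of the score of $\mathbf X$. Hence $\mathrm{tr}(G^{-1}J_k)\le\mathrm E|U_k|^2$.

Divide time into blocks of length $m$, the last one possibly shorter. For the block following time $t$, let $\xi$ be the sum of its scores multiplied by $G^{-1/2}$. By (1) and the Markov property,
$$U_{t+m}=\mathrm E[U_t+\xi\mid Y_{t+m}].\tag{4}$$
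Let $\tilde\xi$ be $\xi\,1\{|\xi|\le m\}$ minus its conditional mean given $X_t$. By Lemma 1(i),
$$|\tilde\xi|\le2m,\qquad \mathrm E\bigl[|\xi-\tilde\xi|^2\bigm|X_t\bigr]\le m^{-2}\,\mathrm E\bigl[|\xi|^4\bigm|X_t\bigr]\le C.\tag{5}$$

*The coupling.* Let $W\sim\mathrm N(0,km^{-2}I)$, with density $\gamma$. At the end $t$ of each block we construct a joint law of $(W,Y_t)$ with the correct marginals. It will have the property that
$$\text{the density of }(W,Z_t,X_t)\text{ at }(w,z,x)\text{ is at most }2\gamma(w)\bar s(x).\tag{6}$$
At the end of the first block, take $W$ independent of $Y_t$.

Suppose the law is given at time $t$. For a value $y$ of $Y_t$, define
$$\mathcal K_y=\bigl\{\mathrm E[W\phi(W)|y]:\ |\phi|\le1,\ \mathrm E[\phi(W)|y]=0\bigr\}.$$
Since $W$ has a conditional density, this is a symmetric convex body. By John's theorem [13], its inscribed ellipsoid $\mathcal E$ of largest volume satisfies $\mathcal K_y\subset\sqrt d\,\mathcal E$. Let $e_1,\dots,e_d$ be orthonormal axes of $\mathcal E$. Call $e_i$ *wide* if its semi-axis is at least $2dm$, and *narrow* otherwise. Let $\Pi$ be the orthogonal projection onto the wide axes, and let $\nu(y)$ count the narrow ones.

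For each wide axis there is a function $\phi_i$ with
$$|\phi_i|\le\frac1{2dm},\qquad \mathrm E[\phi_i(W)|y]=0,\qquad \mathrm E[W\phi_i(W)|y]=e_i .$$
The axes can be chosen measurably in $y$, and so can the $\phi_i$, by taking those of least mean square.

Given $W$ and $Y_t=y$, draw the next block of data from its true conditional law multiplied by
$$1+\sum_{e_i\text{ wide}}\phi_i(W)\,e_i'\tilde\xi ,\tag{7}$$
and update the statistic by (1). The factor (7) lies in $[0,2]$ and has mean one over the block. So it defines a probability law, and (6) holds at time $t+m$. It also has mean one over $W$ given $y$, so $Y_t$ and the block retain their true joint law. Finally,
$$\mathrm E[W\mid Y_t,\text{ block}]=\mathrm E[W|Y_t]+\Pi\tilde\xi.\tag{8}$$
In the first and last blocks no factor (7) is applied, which amounts to $\Pi=0$.

*Growth of the remainder.* Put $R_t=U_t-\mathrm E[W|Y_t]$, so that $R_0=0$. By (4) and (8),
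$$R_{t+m}=\mathrm E\bigl[R_t+(I-\Pi)\xi+\Pi(\xi-\tilde\xi)\bigm|Y_{t+m}\bigr].$$
The last two terms are orthogonal vectors and have mean zero given $Y_t$. Jensen's inequality, Lemma 1(i) and (5) give
$$\mathrm E|R_{t+m}|^2\le\mathrm E|R_t|^2+m\,\mathrm E\,\nu(Y_t)+C.\tag{9}$$
The first and last blocks add at most $Cm$ each.

*The number of narrow axes.* Let $e_i$ be narrow and let $c_i$ be a conditional median of $e_i'W$. The choice $\phi=\mathrm{sign}(e_i'W-c_i)$ shows that
$$\mathrm E\bigl[|e_i'W-c_i|\bigm|y\bigr]\le2d^{3/2}m.$$
Suppose $\nu(y)>r$ and select $r+1$ narrow axes. The set on which $|e_i'w-c_i|\le4d^{5/2}m$ for all of them has conditional probability at least $\frac12$. Its Gaussian measure is at most $C(m^2/\sqrt k)^{r+1}$. Integrating (6) over this set, we see that the density of $Y_t$ at $y=(z,x)$ is at most $C\bar s(x)(m^2/\sqrt k)^{r+1}$. Integration over $x$ gives
$$\Pr\bigl(Z_t=z,\ \nu(Y_t)>r\bigr)\le C\min\bigl\{q_{t,\theta}(z),(m^2/\sqrt k)^{r+1}\bigr\}.$$

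Now sum (9), using $\mathrm E\nu\le r+d\Pr(\nu>r)$ and $m\le k/m$. This bounds $\mathrm E|R_k|^2/k$ by the right side of (3), and also by a constant. Since $\mathrm E|U_k-R_k|^2\le dk/m^2$, the Cauchy–Schwarz inequality gives $\mathrm E|U_k|^2\le\mathrm E|R_k|^2+Ck/m$. ∎

Letting first $k$ and then $m$ grow, we obtain
$$N_k=o(k^{(r+1)/2})\quad\Longrightarrow\quad\limsup_{k\to\infty}\frac1k\,\mathrm{tr}(G^{-1}J_k)\le r.$$
Every limit point of $G^{-1/2}J_kG^{-1/2}/k$ then has eigenvalues in $[0,1]$ with sum at most $r$. It is therefore a convex combination of projections of rank at most $r$. Such a projection is the normalized information in the sample averages of at most $r$ components of the score. In this sense no recursion improves on sample averages used in turn.

## 5 Construction of Estimators

### 5.1 Choice of Sample Averages

Call a function *simple* if it takes finitely many values, all with rational coordinates. Its sums can be held in integer counters.

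**Lemma 2:** (i) For every $\kappa>0$ there are $\rho>0$ and finitely many simple functions $g:\mathcal X^2\to\mathbb R^d$ with the following property. To each $\vartheta\in\mathcal T$ one of them can be assigned so that
$$\|\nabla\hat g(\theta_1)-G^{1/2}(\theta_2)\|\le\kappa,\qquad \langle g^{(l)},g^{(l)}\rangle_{\theta_1}\le1+\kappa$$
for all components $g^{(l)}$ and all $\theta_1,\theta_2\in\mathcal T$ within distance $\rho$ of $\vartheta$.

(ii) There is a simple vector function $h$ for which
$$\varrho(\theta_1,\theta_2)=\max_l|\hat h^{(l)}(\theta_1)-\hat h^{(l)}(\theta_2)|$$
is at most one and lies between $c|\theta_1-\theta_2|$ and $C|\theta_1-\theta_2|$ on $\mathcal T$.

*Proof:* The normalized score $G^{-1/2}(\theta)\nabla\ell_\theta$ is continuous in $\theta$ for the norm $\|\cdot\|$. So finitely many simple functions approximate all these scores as closely as desired. The normalized score has long-run covariance $I$ with itself and $G^{1/2}(\theta)$ with $\nabla\ell_\theta$. Lemma 1(iii) and the Cauchy–Schwarz inequality give (i).

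For one small fixed $\kappa$, the means of these functions give the lower bound in (ii) when $|\theta_1-\theta_2|\le\rho$. By (A2) and compactness, the means of finitely many indicators separate the remaining pairs. Collect all these functions in $h$ and rescale. ∎

### 5.2 A Coarse Estimate

A coarse estimate $\vartheta_k$ is needed at all times. There is no room for a second copy, so it must be corrected in place.

Fix a small $\varepsilon>0$. Round $n$ starts at time $t_n=\lceil(1+\varepsilon)^n\rceil$, and the estimator is idle before some large round. Take nested sets $\mathcal N_1\subset\mathcal N_2\subset\dots\subset\mathcal T$, where $\mathcal N_i$ is a maximal $2^{-i}$-separated set for $\varrho$. Start with any $\vartheta\in\mathcal N_1$. Each round opens with levels $i=1,\dots,L$, which proceed as follows.

- The candidates are $\vartheta$ itself, followed by the points of $\mathcal N_i$ within $\varrho$-distance $7\cdot2^{-i}$ of it. Their number is bounded.
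- A candidate $v$ is tested on each component of $h$ in turn, with $2^{L+i}$ new observations. It is rejected if a partial sum of $h^{(l)}-\hat h^{(l)}(v)$ exceeds $2^{L+1}$ in absolute value.
- At the end of the level, $\vartheta$ is replaced by the first accepted candidate, if there is one.

Padded to a fixed schedule, the levels take $C4^L$ observations. Let $L=L_n$ be the largest integer for which this is at most $\varepsilon^2t_n$. Then $2^{L_n}$ is of order $\sqrt{t_n}$.

The estimate $\vartheta$ has $O(t_n^{d/2})$ values. Given the time and the candidate, the one running counter has $O(t_n^{1/2})$ values. A bounded number of flags completes the state.

**Lemma 3:** There is a constant $C_\varepsilon$ with $\mathrm E_\theta|\vartheta_k-\theta|^4\le C_\varepsilon k^{-2}$ for all $k$ and $\theta\in\mathcal T$.

*Proof:* Say that a test at level $i$ errs if it rejects $v$ with $\varrho(v,\theta)\le2^{-i}$ or accepts $v$ with $\varrho(v,\theta)>3\cdot2^{-i}$. Either event needs a fluctuation of at least $2^L$. By Lemma 1(ii), its probability is at most $C\exp(-c2^{L-i})$.

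Let $k$ lie in round $n$ and let $i\le L_{n-1}$. Suppose no test at levels up to $i$ errs in rounds $n-1$ and $n$. Consider a level $j\le i$ of round $n-1$. If it starts with $\varrho(\vartheta,\theta)\le6\cdot2^{-j}$, some candidate is within $2^{-j}$ of $\theta$. The level then ends with $\varrho(\vartheta,\theta)\le3\cdot2^{-j}$. Since $\varrho\le1$, induction applies from $j=1$.

The levels after $i$ move $\vartheta$ by at most $7\cdot2^{-i}$ in total. Round $n$ thus starts with an error of at most $10\cdot2^{-i}$. In that round $\vartheta$ passes its own test at all levels up to $i-4$, and later levels move it by at most $112\cdot2^{-i}$. Therefore
$$\Pr\nolimits_\theta\bigl(\varrho(\vartheta_k,\theta)>122\cdot2^{-i}\bigr)\le C\exp(-c2^{L_{n-1}-i}).$$
Summation over $i$ gives the moment bound. ∎

### 5.3 Time Sharing of Counters

The coarse estimate is now improved by a one-step correction of Le Cam's type [14], computed from $r$ counters at a time.

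**Theorem 2:** For a regular model, let $1\le r\le d$ and $v>d^2/r$. There is a deterministic recursive statistic with $N_k=O(k^{(d+r)/2})$, and an estimate $\hat\theta_k$ determined by $k$ and $Z_k$, such that for all large $k$
$$\sup_{\theta\in\mathcal T}\mathrm E_\theta|\hat\theta_k-\theta|_\theta^2\le v/k .$$

*Proof:* After the tests of round $n$, let $g_n$ be the function assigned to the current $\vartheta$ by Lemma 2(i). Divide the rest of the round into $d$ segments of equal length $b_n$, dropping fewer than $d$ observations. In segment $l$, sum the components $l,\dots,l+r-1$ of $g_n$, with indices taken modulo $d$.

Put $\beta_n=\lceil\sqrt{b_n}\rceil$ and fix a large integer $Q$. Each sum is kept modulo $Q\beta_n$. When its segment ends, it is rounded to a multiple of $\beta_n/Q$, which leaves a record with $Q^2$ possible values.

Keep the records and the label of $g_n$ for the current round and the last $K$ complete rounds, where $(1+\varepsilon)^{-K}\le\varepsilon$. They take a bounded number of values. Together with $\vartheta$ and the $r$ running counters, this gives $O(k^{(d+r)/2})$ states. Below, $n$ ranges over those $K$ complete rounds, so that
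$$d\sum_nb_n\ge(1-3\varepsilon-o(1))\,k.\tag{10}$$

At time $k$, recover each sum $\Sigma$ as the number congruent to its record that is nearest to $b_n\hat g_n^{(l)}(\vartheta_k)$. Put $V=\Sigma-b_n\hat g_n^{(l)}(\vartheta_k)$. Lemmas 1(ii) and 3 give $\mathrm EV^4\le Cb_n^2$, with $C$ independent of $Q$. The error of recovery is at most $\beta_n/Q$ if $|V|\le Q\beta_n/4$, and at most $3|V|$ otherwise. Its mean square is therefore at most $Cb_n/Q^2$.

Each component has been summed over $rb_n$ observations. Let $\bar g_n$ be the vector of the true averages and $\tilde g_n$ that of the recovered ones. With weights $w_n=b_n/\sum_jb_j$, define
$$\hat\theta_k=\vartheta_k+G^{-1/2}(\vartheta_k)\sum_nw_n\bigl(\tilde g_n-\hat g_n(\vartheta_k)\bigr).$$
Then $G^{1/2}(\vartheta_k)(\hat\theta_k-\theta)=A_1+A_2+A_3$, where
$$A_1=\sum_nw_n\bigl(\bar g_n-\hat g_n(\theta)\bigr),\qquad A_2=\sum_nw_n(\tilde g_n-\bar g_n),$$
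$$A_3=\sum_nw_n\bigl(\hat g_n(\theta)-\hat g_n(\vartheta_k)-G^{1/2}(\vartheta_k)(\theta-\vartheta_k)\bigr).$$

Condition on the past at the moment when $g_n$ is chosen. By Lemma 1(ii), $\bar g_n-\hat g_n(\theta)$ has mean $O(1/b_n)$ and second moment $O(1/b_n)$. If the coarse estimate at that moment is within $\rho$ of $\theta$, the second moment is at most $(1+\kappa+o(1))\,d/(rb_n)$. By Lemma 3, this case has probability $1-O(k^{-2})$. Hence
$$\mathrm E|A_1|^2\le(1+\kappa+o(1))\frac d{r\sum_nb_n},\qquad \mathrm E|A_2|^2\le\frac{C_{\varepsilon,\kappa}}{Q^2k}.$$

With probability $1-O(k^{-2})$, all the coarse estimates involved are within $\rho/2$ of $\theta$. Lemma 2 then gives
$$|A_3|\le\kappa|\vartheta_k-\theta|,\qquad \|G^{1/2}(\vartheta_k)-G^{1/2}(\theta)\|\le2\kappa.$$
The complementary event contributes $O(k^{-2})$ to the risk, because $\hat\theta_k$ is bounded. The constant in Lemma 3 does not depend on $\kappa$. In view of (10), it remains to choose $\varepsilon$ small, then $\kappa$ small, and then $Q$ large. ∎

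### 5.4 Estimation at a Fixed Horizon

Less memory is enough if nothing has to be reported until the end. The low digits of a mean can then be measured first.

**Lemma 4:** Fix a positive integer $a$. For large $n$ and any initial point, a recursion with $O(n^{d/2+1/a})$ states can read $O(n)$ observations and finish with an estimate of mean square error $O(1/n)$, uniformly on $\mathcal T$.

*Proof:* We may take $n=b^{2a}$ with an integer $b$. Put $\lambda=\lceil\log^2n\rceil$ and apply Lemma 2(i) with a small fixed $\kappa$. All exceptional events below have probability $O(e^{-c\lambda})$ by Lemma 1(ii), so they do not affect the result.

First store the exact sum of $h$ over $\lambda$ observations. It determines a point $\vartheta$ within $\rho$ of $\theta$, and hence a function $g$. On this neighbourhood $\hat g$ has a Lipschitz inverse. It suffices to estimate the $d$ components of $\hat g(\theta)$, one after another.

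For a component with mean $\mu$, make runs of length $b^{2i}$ in the order $i=a,a-1,\dots,1$. Keep the sum of run $i$ modulo $b^{i+1}\lambda$, and round it at the end to a multiple of $b^i$. Each finished run leaves $b\lambda$ possible values. The number of states thus never exceeds $b^{da+1}\lambda^{O(1)}=O(n^{d/2+1/a})$.

Decode in the opposite order. Suppose $\mu$ is known to within $O(b^{1-i}\log n)$, as it is for $i=1$. The sum of run $i$ differs from $b^{2i}\mu$ by at most $b^i\log n$. It can therefore be predicted to within $O(b^{i+1}\log n)$, which is much less than the modulus. Its record then determines it to within $b^i$, and gives $\mu$ to within $O(b^{-i}\log n)$. The last step recovers the average of $n$ observations to within $n^{-1/2}$. ∎

## 6 Accuracy of the Posterior

We now relate the loss to mean square error and to Fisher information. Put
$$H_k^*=\frac d2\log\frac{2\pi e}k-\frac12\,\mathrm E\log\det G(\Theta).$$

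**Lemma 5:** Suppose an estimate satisfies $\mathrm E|\hat\theta-\Theta|_\Theta^2\le v_k/k$, where $v_k/k\to0$. Then the density
$$\hat p(\theta)\propto\sqrt{\det G(\theta)}\,\exp\Bigl(-\frac{kd}{2v_k}|\theta-\hat\theta|_\theta^2\Bigr),\qquad\theta\in\mathcal T,\tag{11}$$
satisfies $\mathrm E[-\log\hat p(\Theta)]\le H_k^*+\frac d2\log(v_k/d)+o(1)$.

*Proof:* The matrix $G$ is uniformly continuous and positive definite. So the integral of the right side of (11) is at most $(1+o(1))(2\pi v_k/(kd))^{d/2}$, uniformly in $\hat\theta$. Take logarithms and expectations. ∎

The next bound is a localized form of Efroimovich's inequality [15].

**Lemma 6:** Let $U$ be $Z_k$ or $\mathbf X$, with Fisher information $J(\theta)$, and put $\bar J=\mathrm E\,\mathrm{tr}(G^{-1}(\Theta)J(\Theta))$. For $0<\varepsilon<\frac12$,
$$H(\Theta|U)\ge H_k^*+(1-\varepsilon)\frac d2\log\frac{dk}{\bar J+C_\varepsilon}-C\varepsilon\log\frac1\varepsilon .$$

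*Proof:* Using bump functions on small disjoint cubes inside $\mathcal T$, write the prior as a finite mixture
$$p=\varepsilon p_0+\sum_{j\ge1}w_jp_j .$$
For $j\ge1$, the function $\sqrt{p_j}$ is smooth, and on its support $G$ is within a factor $1+\varepsilon$ of a constant matrix $G_j$. Conditioning on the label $j$ can only lower the entropy.

Stam's inequality [16], after a linear change of variables, states that a density $f$ on $\mathbb R^d$ with finite Fisher information satisfies
$$H(f)\ge\frac d2\log\frac{2\pi ed}{\int\nabla f'\,G_j^{-1}\nabla f/f}-\frac12\log\det G_j .$$
Apply it to the posterior obtained from $p_j$. The gradient of its logarithm is the sum of $\nabla\log p_j$ and the score of $U$, and these are uncorrelated. The mean of the denominator, over $U$ and the labels $j\ge1$, is thus at most $C_\varepsilon+\bar J(1+\varepsilon)/(1-\varepsilon)$. By Jensen's inequality, these labels contribute at least
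$$(1-\varepsilon)\frac d2\log\frac{2\pi ed}{\bar J+C_\varepsilon}-\frac12\,\mathrm E\log\det G(\Theta)-C\varepsilon .$$

For $j=0$, mix the laws of $\mathbf X$ uniformly over a $k^{-1/2}$-net of $\mathcal T$. By Lemma 1(i), every law in the model has relative entropy at most $\frac d2\log k+C$ from this mixture. This bounds the mutual information between $\Theta$ and $U$ under any prior. Since $p_0\le C/\varepsilon$, the label $j=0$ contributes at least $\varepsilon(\log\varepsilon-\frac d2\log k-C)$. Add the two contributions. ∎

For $U=\mathbf X$ we have $\bar J=dk+O(1)$. Lemma 6 bounds $H(\Theta|\mathbf X)$ from below, and Theorem 2 with $r=d$ and Lemma 5 bound it from above. Together they give, in the present setting, the formula of Clarke and Barron [17]:
$$H(\Theta|\mathbf X)=H_k^*+o(1).\tag{12}$$

An accurate statistic must distinguish about $k^{d/2}$ regions of $\mathcal T$ at all times. Only a fraction $k^{-d/2}$ of its states is then available under a typical $\theta$. The next lemma combines this observation with Theorem 1. Write $\bar J_k$ for $\bar J$ when $U=Z_k$.

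**Lemma 7:** Let $0\le r<d$ and $1\le m\le\sqrt k$ be integers, let $u>0$, and put $\Delta^*=\max_{k/m\le t\le k}\Delta_t$. Every recursive estimator satisfies
$$\frac{\bar J_k}k\le r+C\Bigl(\frac1m+\frac{\Delta^*+1}u+e^um^{3d}\frac{N_k}{k^{(d+r+1)/2}}\Bigr).\tag{13}$$

*Proof:* Let $q_t$ be the prior mean of $q_{t,\theta}$, and put
$$\iota=\log\frac{q_{t,\Theta}(Z_t)}{q_t(Z_t)}-\frac d2\log t .$$
By (2) and (12), $\mathrm E\iota\ge-\Delta_t-C$.

For a given $\theta$, the ball of radius $t^{-1/2}$ around it has prior probability at least $ct^{-d/2}$. Let $\tilde q$ be the law of $Z_t$ given that $\Theta$ lies in this ball. Then $q_t\ge ct^{-d/2}\tilde q$. Lemma 1(i), convexity and data processing give $D(q_{t,\theta}\|\tilde q)\le C$. The negative part of a log-likelihood ratio has mean at most one, so $\mathrm E\max(\iota,0)\le C$. It follows that
$$\Pr(\iota<-u)\le(\Delta_t+C)/u .$$

Since $\mathrm E[1/q_t(Z_t)]\le N_t$, we obtain for every $\tau>0$
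$$\mathrm E\sum_z\min\{q_{t,\Theta}(z),\tau\}=\mathrm E\min\Bigl\{1,\frac\tau{q_{t,\Theta}(Z_t)}\Bigr\}\le\frac{\Delta_t+C}u+\tau e^ut^{-d/2}N_t .$$
Average (3) over the prior and use this bound with $\tau=(m^2/\sqrt k)^{r+1}$ for $t\ge k/m$. The earlier times contribute at most $C/m$. ∎

## 7 The Least Memory

### 7.1 Bounded Loss

Put $\delta_0=\infty$ and $\delta_r=\frac d2\log\frac dr$ for $r=1,\dots,d$.

**Theorem 3:** For a regular model and a prior as in Section 2, let $1\le r\le d$ and $\delta_r<\delta<\delta_{r-1}$. There are positive constants $c$ and $C$, depending only on the model, the prior and $\delta$, with the following properties.

(a) Some deterministic recursive estimator has $N_k\le Ck^{(d+r)/2}$ and $\limsup\Delta_k\le\delta$.

(b) Every recursive estimator with $\limsup\Delta_k\le\delta$ has $N_k\ge ck^{(d+r)/2}$ for all large $k$.

*Proof:* Put $v=de^{2\delta/d}$, which exceeds $d^2/r$. Report the density (11) with $v_k=v$, centred at the estimate of Theorem 2. Then (a) follows from Lemma 5, (2) and (12).

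For (b), the relations (2), (12) and Lemma 6 with $\varepsilon\to0$ give
$$\liminf\bar J_k/k\ge de^{-2\delta/d}>r-1 .$$
Apply (13) with $r-1$ in place of $r$. For fixed $m$ and large $k$, we have $\Delta^*\le\delta+1$. Choose $m$ and $u$ so that the first two error terms total less than half of $de^{-2\delta/d}-(r-1)$. The third term must then stay above a positive constant. ∎

The same law holds for point estimates. If $d^2/r<v<d^2/(r-1)$, the requirement
$$\limsup k\,\mathrm E|\hat\theta_k-\Theta|_\Theta^2\le v$$
costs $\frac{d+r}2\log_2k+O(1)$ bits. Theorem 2 gives sufficiency, and Lemma 5 with Theorem 3(b) gives necessity.

### 7.2 Below the First Step

**Theorem 4:** For a regular model and a prior as in Section 2, take the infima below over all recursive estimators, randomized ones included, with $N_k=O(k^\alpha)$. Then
$$\inf\,\limsup_{k\to\infty}\frac{\Delta_k}{\log k}=\frac d2-\alpha\qquad\text{for }0<\alpha\le\frac d2,$$
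$$\inf\,\limsup_{k\to\infty}\frac{\Delta_k}{\log\log k}=\frac d2\qquad\text{for }\frac d2<\alpha<\frac{d+1}2 .$$

*Proof:* The first lower bound follows from (2), (12) and $H(\Theta|Z_k)\ge H(\Theta)-\log N_k$.

For the second, we may suppose that $\Delta_k=O(\log\log k)$. Apply (13) with $r=0$, $m=\lceil k^\eta\rceil$ and $u=\eta\log k$. For small $\eta>0$, the last term decays as a power of $k$. Hence $\bar J_k/k=O(\log\log k/\log k)$. Lemma 6, (2) and (12) give $\liminf\Delta_k/\log\log k\ge(1-\varepsilon)d/2$ for every $\varepsilon$.

For the upper bounds, divide the period $2^j\le k<2^{j+1}$ into $j$ nearly equal slots and choose one at random. In that slot, erase the old estimate, run the procedure of Lemma 4 with $n=n_j$, and report the prior. At other times report (11), centred at the latest estimate, with $v_k=Ck/n_j$.

A given time lies in the chosen slot with probability $1/j$, and the mean loss is then $O(\log k)$. Both choices of $n_j$ below keep $n_j/n_{j-1}$ bounded. By Lemma 5,
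$$\Delta_k\le\frac d2\log\frac k{n_j}+O(1),\qquad N_k=O\bigl(j\,n_j^{d/2+1/a}\bigr).$$
If $\alpha>d/2$, take $n_j$ to be a small multiple of $2^j/j$. If $\alpha\le d/2$, take $n_j$ of order $2^{2j\alpha_1/d}$, where $\alpha_1<\alpha$ is arbitrarily close to $\alpha$. In both cases the procedure fits into a slot, and $N_k=O(k^\alpha)$ for large $a$. ∎

## 8 Illustrative Examples

### 8.1 Three Possible Outcomes

Let the data be independent with values in $\{1,2,3\}$. Let $\mathcal T$ be a convex body in the interior of the probability simplex, so that $d=2$.

A bounded loss needs of order $k^{3/2}$ states, and that many bring the loss arbitrarily close to $\log2$. Any level below $\log2$ needs of order $k^2$ states, which is the order of the number of empirical distributions. Thus $k^2/\log k$ states are asymptotically no better than a large multiple of $k^{3/2}$.

### 8.2 Student Family

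Let $s_\theta(y)\propto(1+(y-\theta)^2/3)^{-2}$, with $\theta$ in a compact interval. This is a continuous version of an example in [1], and it is not contained in any exponential family of finite dimension.

Here $d=1$, so the staircase has a single step. A memory of $\log_2k+O(1)$ bits is necessary for any bounded loss and sufficient for any positive level of loss. The lack of a simple sufficient statistic costs only a bounded number of bits compared with estimating the bias of a coin.

### 8.3 Nonlinear Autoregression

Let $X_k=f_\theta(X_{k-1})+e_k$ with independent standard Gaussian noise. Suppose that $f_\theta$ is twice continuously differentiable in $\theta$ and is uniformly bounded together with these derivatives. Then (A1) holds with $B(y)=C(1+|y|)$. Assume (A2) and take $d=10$.

Memories of $5.5\log_2k$, $7.5\log_2k$ and $10\log_2k$ bits, plus constants, allow normalized mean square errors arbitrarily close to $10$, $2$ and $1$ times the ideal value $d/k$. None of these factors can be lowered with the stated memory.

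## 9 Concluding Remarks

The principle advocated in [1] is that a less precise implementation should report greater uncertainty. The results above determine the amount. With room for the estimate and $r$ counters, the nearly optimal density (11) has, to any desired accuracy, the exponent of the ideal Gaussian approximation multiplied by $r/d$. This factor is known before estimation begins and is the same for all regular models. Sample averages attain it, provided that they are chosen locally and used in turn.

The constants depend on the model and the dimension, and the memory needed exactly at the levels $\delta_r$ has not been determined. The criterion is mean relative entropy, so the large-deviation inequality imposed in [1] is not claimed for the present estimators. Models with hidden states, feedback or drifting parameters remain to be treated.
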